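# Leading-Order Worst Case of Decentralized Gradient Descent for Small Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, to leading order, the spectral performance estimation problem of Colla and Hendrickx for decentralized gradient descent. The setting is theirs: convex functions with subgradients bounded by $B$, a common start within distance $R$ of a minimizer, $K$ steps of size $\alpha$, the averaged iterate, and a fixed symmetric matrix with nontrivial eigenvalues in $[-\lambda,\lambda]$. Let $\tau=K(1-\lambda)$. Up to an additive $O(RB+\alpha B^2)$, the matrix that their experiments identify as the worst one has worst-case error
$$\alpha B^2K\Big(\frac1\tau-\frac{2(1-e^{-\tau/2})}{\tau^2}\Big).$$
This is the leading term for the whole spectral class if and only if $\tau\le\tau_c\approx8.70$. Beyond this threshold, a non-negative matrix on four agents has a larger leading term. We express the leading term of the class through a scalar differential equation, exactly for $\tau\le300$ and within 1% for every $\tau$.

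## I. Introduction

This paper asks how far the computer-generated bounds of Colla and Hendrickx [1] can be improved when the network mixes slowly, and which networks prevent further improvement.

A group of $N$ agents minimizes $f=\frac1N\sum_i f_i$, where only agent $i$ knows the convex function $f_i$. In decentralized (sub)gradient descent (DGD) [2], the agents iterate
$$y_i^k=\sum_j w_{ij}x_j^k,\qquad x_i^{k+1}=y_i^k-\alpha g_i^k,\qquad g_i^k\in\partial f_i(x_i^k).\tag{1}$$
The classical guarantee [3], in the corrected form given in [1], contains the network term $2\alpha B^2/(1-\lambda)$. Here $\lambda$ bounds the moduli of the nontrivial eigenvalues of $W=(w_{ij})$.

The semidefinite relaxation of [1] gives much smaller values, especially for $\lambda$ near 1. Experiments with up to 20 iterations suggest there that this relaxation is tight, and that the worst matrix is
$$W^{(1)}=\tfrac{1+\lambda}{N}\mathbf 1\mathbf 1^T-\lambda I .$$
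The experiments also show that the error diverges with $K$ when $\lambda=1$ and $\alpha=1/\sqrt K$.

We treat these observations analytically. We give an explicit upper bound on the relaxation, and explicit instances that match it to the accuracy stated in the abstract. Both are valid for every $K$, $\alpha$ and $\lambda\in[0,1]$. For step-sizes of order $R/(B\sqrt K)$, the remainder is negligible when $1-\lambda=o(K^{-1/2})$.

To leading order, $W^{(1)}$ turns out to be the worst matrix only up to the threshold $K(1-\lambda)=\tau_c$. Above it, the relaxation is no longer tight for two agents, and the true worst case depends on $N$.

## II. Worst-case formulations and main result

We use the setting of [1, Section IV]. The dimension is arbitrary, all subgradients have norm at most $B$, and any subgradient may be selected in (1). All agents start from a point $x^0$ with $\|x^0-x^*\|\le R$, where $x^*$ minimizes $f$. The error is
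$$f(x_{\rm av})-f(x^*),\qquad x_{\rm av}=\frac1{N(K+1)}\sum_{i=1}^N\sum_{k=0}^Kx_i^k .$$

For a family $x=(x_i)$, let $\bar x$ be its average and $x_\perp=(x_i-\bar x)$ its centered part. Families carry the inner product $\frac1N\sum_i\langle x_i,x_i'\rangle$. We compare three quantities.

- $E(W)$ is the worst-case error for a given matrix $W$.
- $E_N$ is the supremum of $E(W)$ over symmetric $N\times N$ matrices with $W\mathbf 1=\mathbf 1$ whose other eigenvalues lie in $[-\lambda,\lambda]$.
- $E_N^{\rm sp}$ is the value of the *spectral formulation*. It replaces the first equation of (1) by the following constraints, for $0\le k,l<K$ and all $z\in\mathbb R^K$:

$$\bar y^k=\bar x^k,\qquad \langle x_\perp^k,y_\perp^l\rangle=\langle y_\perp^k,x_\perp^l\rangle,\qquad \Big\|\sum_k z_ky_\perp^k\Big\|\le\lambda\Big\|\sum_k z_kx_\perp^k\Big\|.\tag{2}$$

These are the consensus constraints of [1] for a symmetric spectral range, see [6, Proposition 2]. Clearly $E(W^{(1)})\le E_N\le E_N^{\rm sp}$.

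For $q\in(0,1]$ and $\tau\ge0$, put $c_q=(9-q^2)/8$. Let $u=u_q$ be the solution on $[0,1]$ of
$$2\dot u^2+q\dot u+\tau u\,(q+\dot u)=c_q,\qquad u(0)=0,\quad\dot u>0,\tag{3}$$
and define
$$\varphi_q(\tau)=q\int_0^1u_q(t)\,dt,\qquad\varphi_*(\tau)=\max_{0<q\le1}\varphi_q(\tau).$$
For $q=1$, equation (3) factors as $(1+\dot u)(2\dot u-1+\tau u)=0$, which gives
$$\varphi_1(\tau)=\frac1\tau-\frac{2(1-e^{-\tau/2})}{\tau^2},\qquad\varphi_1(0)=\frac14 .$$
This function is decreasing, since $\dot u=\frac12e^{-\tau t/2}$.

Finally, let $\tau_c=-2\ln\varepsilon_c\in(8.69,8.70)$, where $\varepsilon_c$ is the zero in $(0,1)$ of
$$T(\varepsilon)=9(2+\varepsilon)\ln\frac3{2+\varepsilon}+(9\varepsilon+2)\ln\varepsilon+2(1-\varepsilon).$$
Section V shows that this zero is unique.

**Theorem 1 (Performance of DGD).** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $N\ge2$, $\alpha,B>0$, $R\ge0$, $\lambda\in[0,1]$ and $\tau=K(1-\lambda)$. Say that $E$ has profile $\varphi$ if*
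$$-\tfrac14\alpha B^2\le E-\alpha B^2K\varphi(\tau)\le RB+C\alpha B^2 .$$

*(i) $E(W^{(1)})$ and $E_2$ have profile $\varphi_1$.*

*(ii) If $\tau\le300$, then $E_N^{\rm sp}$ has profile $\varphi_*$, and so does $E_N$ for $N\ge4$. If $\tau>300$, their upper estimates still hold, and their lower estimates hold with $0.99\,\varphi_*$.*

*(iii) $\varphi_*(\tau)=\varphi_1(\tau)$ if and only if $\tau\le\tau_c$. For every $\tau>\tau_c$, the lower estimates in (ii) also hold with some $\varphi_q(\tau)>\varphi_1(\tau)$. The ratio $\varphi_*/\varphi_1$ is at most $9/8$ and tends to $9/8$ as $\tau\to\infty$.*

*For $N=4$, the lower estimates in (ii) and (iii) are achieved with a non-negative matrix.*

Performance estimation originates in [4], and its exact form for our function class is in [5]. The journal version [6] of [1] also establishes tightness only numerically. The later work [7] identifies the linear operators described by the relaxation and gives conditions under which its value is independent of $N$, but it does not solve the problem for DGD.

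Lower bounds showing that the spectral gap must enter the rate appear in [8] for dual averaging and in [9] for a distributed subgradient method. They do not give sharp constants. Recent work treats last-iterate rates [10] and exact rates of gradient tracking [11]. We know of no earlier determination of the profiles above or of the threshold.

Our upper bound uses time-dependent weights, and it compares each iterate with a convex combination of earlier points. Zamani and Glineur [12] use this idea for the centralized subgradient method. Building a maximum of linear functions from a Gram matrix is also a standard device [5].

## III. Upper bound from the consensus constraints

In Sections III and IV and in the proof of Theorem 1, we normalize $\alpha=B=1$, $x^0=0$ and $f_i(0)=0$. The general case follows by multiplying points by $\alpha B$ and function values by $\alpha B^2$. Every $O(1)$ hides an absolute constant.

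### A. A weight function

Let $U_\infty=c_q/q$. For $0\le U\le U_\infty$, let $A(U)$ be the non-negative root of $2A^2+qA+U(q+A)=c_q$. Then
$$A(0)=\frac{3-q}4,\qquad A(U_\infty)=0,\qquad A'=-\frac{q+A}{q+4A+U}\in(-1,0).\tag{4}$$
Equation (3) reads $\dot u=A(\tau u)$.

Write $a=\dot u$, $U=\tau u$ and $G=q+4a+U$. The function $a$ is positive and non-increasing. The function $U$ depends only on $\tau t$, and it increases to $U_\infty$ as $\tau t\to\infty$. Hence
$$\varphi_q(\tau)\le\frac{q(3-q)}8\le\frac14,\qquad\tau\varphi_q(\tau)\text{ increases to }c_q\text{ as }\tau\to\infty.\tag{5}$$
In particular, the maximum defining $\varphi_*$ exists.

With all integrals taken over $[0,1]$, set
$$\mu(t)=\frac{q\,(u(1)-u(t))}{a(t)G(t)},\qquad M=\int\mu,\qquad Q=\frac1{q^2}\int\mu\,a\,(2a+U).$$

**Lemma 1.** *For all $q\in(0,1]$ and $\tau\ge0$, the following hold.*

*(i) $\mu=\pi_1\pi_2$, where $\pi_1\ge0$ is non-increasing with $\tau\pi_1\le1$, and $\pi_2$ is non-decreasing with values in $[\frac{3+q}6,1]$. Thus $\tau\mu\le1$, and $\tau\mu$ has total variation at most 2.*

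*(ii) $\nu:=\tau\mu-\dot\mu$ takes values in $[0,1]$. Thus $|\dot\mu|\le1$.*

*(iii) For every vector $z$ and every Lipschitz path $\xi$ with $\xi(0)=0$,*
$$J(z,\xi):=\int\langle z,\xi\rangle-\int\mu\Big(2\|\dot\xi\|^2+\langle z,\dot\xi\rangle+\tau\langle\xi,z+\dot\xi\rangle\Big)\le Q\|z\|^2 .$$

*(iv) $\varphi_q=c_qM+q^2Q$, and $\varphi_{q'}\le\varphi_q+(q'^2-q^2)(Q-M/8)$ for all $q'\in(0,1]$.*

*Proof.* Equation (3) gives $q(U_\infty-U)=a(2a+q+U)$. So (i) holds with
$$\pi_1=\frac{u(1)-u}{U_\infty-U},\qquad\pi_2=1-\frac{2a}{q+4a+U}.$$

By (4), $\dot a=-\tau a(q+a)/G$. Differentiating the definition of $\mu$ therefore gives $\frac d{dt}(\mu G)=-q+\tau\mu(q+a)$. We use two rearrangements of this identity:
$$\dot\mu=-\frac qG(1-\tau\mu)+\frac{4a(q+a)}{G^2}\,\tau\mu,\qquad-\frac d{dt}(4\mu a)-\tau\dot\mu u=q(1-\nu).\tag{6}$$
Both fractions in the first lie in $[0,1]$. Hence $\tau\mu-1\le\dot\mu\le\tau\mu$, which proves (ii).

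On Lipschitz paths vanishing at 0, consider the symmetric form
$$H(\xi,\eta)=\int\Big(2\mu\langle\dot\xi,\dot\eta\rangle-\frac\tau2\dot\mu\langle\xi,\eta\rangle\Big).$$
Since $\mu(1)=0$, integration by parts gives $H(u,u)=q^2Q$. With (6), it also gives $2H(u,\eta)=q\int(1-\nu)\eta$ for scalar $\eta$.

The form is positive semidefinite, by Picone's classical argument. For scalar $\xi$, the function $\xi^2/u$ is Lipschitz and vanishes at 0, and $\dot\xi^2\ge a\frac d{dt}(\xi^2/u)$. Hence
$$H(\xi,\xi)\ge H(u,\xi^2/u)=\frac q2\int(1-\nu)\frac{\xi^2}u\ge0 .$$

A further integration by parts now yields
$$J(z,\xi)=2H(uz/q,\xi)-H(\xi,\xi)\le H(uz/q,uz/q)=Q\|z\|^2,$$
with equality for $\xi=uz/q$. This proves (iii).

Finally, (3) shows that $J(q',u_{q'})=\varphi_{q'}-c_{q'}M$. So $\varphi_{q'}\le c_{q'}M+q'^2Q$, with equality for $q'=q$. This is (iv). ∎

In the rest of this section, we apply Lemma 1 with the parameter $\tau'=K(1-\lambda^2)/2$ in place of $\tau$. Extend $\mu$ by zero after $t=1$, and put $\mu_k=\mu(k/K)$. Then
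$$\mu_k\ge\lambda^2\mu_{k+1},\qquad0\le\mu_k-\lambda^2\mu_{k+2}\le2/K.\tag{7}$$

For $\tau'=0$, this is immediate from Lemma 1(ii). For $\tau'>0$, let $\beta=e^{-2\tau'/K}\ge\lambda^2$. Integrating $\frac d{dt}(e^{-\tau't}\mu)=-\nu e^{-\tau't}$ gives $\mu_k\ge\sqrt\beta\,\mu_{k+1}$ and $0\le\mu_k-\beta\mu_{k+2}\le(1-\beta)/\tau'$. Adding $0\le(\beta-\lambda^2)\mu_{k+2}\le(\beta-\lambda^2)/\tau'$ to the latter gives (7).

All sequences below vanish at negative indices, and a fixed vector is regarded as a sequence that is constant for $k\ge0$. Let $(Sv)^k=v^{k-1}$ be the shift, and set
$$[v,v']=\sum_{k=0}^{K-1}\mu_k\langle v^k,v'^k\rangle,\qquad[v]^2=[v,v].$$
The symbol $\approx$ denotes equality up to $O(1)$. We have
$$[Sv,Sv']-[v,v']=\sum_{k=0}^{K-1}(\mu_{k+1}-\mu_k)\langle v^k,v'^k\rangle,\qquad|\mu_{k+1}-\mu_k|\le1/K.\tag{8}$$
Thus $[Sv,Sv']\approx[v,v']$ whenever $\sum_{k<K}\|v^k\|^2$ and $\sum_{k<K}\|v'^k\|^2$ are $O(K)$. In particular, $[z,Sv]\approx[z,v]$ for such a $v$ and a fixed vector $z$ with $\|z\|\le1$.

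### B. The centered part

**Lemma 2.** *Under (2), every fixed family $z$ with $\|z\|\le1$ satisfies*
$$[g_\perp-z,(1-\lambda^2S^2)x_\perp]-2[g_\perp]^2\le\tfrac14KM\|z\|^2+O(1).$$

*Proof.* We drop the subscript $\perp$. Split $g^k=y^k-x^{k+1}$ as $m^k+n^k$, where
$$m^k=\tfrac12(\lambda^2x^{k-1}-x^{k+1}),\qquad n^k=y^k-\tfrac12(x^{k+1}+\lambda^2x^{k-1}).$$
Let $V_k=\|x^{k+1}-y^k\|^2+\lambda^2\|x^k\|^2-\|y^k\|^2$. Then $V_{-1}=0$, and $V_k\ge0$ by (2). Expanding and using $\langle y^k,x^{k-1}\rangle=\langle x^k,y^{k-1}\rangle$ gives
$$4\langle m^k,n^k\rangle=V_k-\lambda^2V_{k-1}.\tag{9}$$

Summing (9) shows that $\sum_{k<K}(\|m^k\|^2+\|n^k\|^2)\le\sum_{k<K}\|g^k\|^2\le K$. We may therefore shift $m$ and $n$ using (8).

Summing (9) with the weights $\mu_k$ gives $[m,n]\ge0$, by (7). The sequences $(1\pm S)x$ and $(1\pm S)y$ also satisfy (2), so the same argument gives
$$P_\pm:=[(1\pm S)m,(1\pm S)n]\ge0 .$$
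Moreover, $\frac32P_++\frac12P_-\approx4[m,n]+[n,Sm]+[Sn,m]$.

The left side of the lemma equals $-2[m+n-z,Sm]-2[m+n]^2$. After adding $\frac32P_++\frac12P_-$ and shifting, we see that it is at most
$$-[(1+S)m]^2+2[z,Sm]+[Sn,(1-S^2)m]-2[Sn]^2+O(1).$$
The two terms containing $n$ add up to at most $\frac18[(1-S^2)m]^2$. With $\tilde m=\frac12(1+S)^2m$, the parallelogram law and (8) give
$$[(1+S)m]^2\approx[\tilde m]^2+\tfrac14[(1-S^2)m]^2,\qquad2[z,Sm]\approx[z,\tilde m].$$
The whole expression is therefore at most $[z,\tilde m]-[\tilde m]^2+O(1)\le\frac14[z]^2+O(1)$. Since $\sum_k\mu_k\approx KM$, the lemma follows. ∎

### C. The average part and the resulting bound

**Proposition 1.** *Every feasible point of the spectral formulation satisfies*
$$f(x_{\rm av})-f(x^0)\le K\varphi_*(\tau)+O(1).$$
*For DGD with $W^{(1)}$, the same holds with $\varphi_1$ in place of $\varphi_*$.*

*Proof.* Choose $s_i\in\partial f_i(x_{\rm av})$, and put
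$$D_k=\frac1N\sum_if_i(x_i^k)-\langle s,x^k\rangle,\qquad D=f(x_{\rm av})-\langle\bar s,x_{\rm av}\rangle .$$
Convexity gives $D_k\ge D$. In particular, $D\le D_0=0$.

Compare $x_i^k$ with $x_i^{k-2}$ and with $0$ by the subgradient inequality, using the weights $\lambda^2$ and $1-\lambda^2$. This gives
$$D_k-\lambda^2D_{k-2}\le\langle g^k-s,x^k-\lambda^2x^{k-2}\rangle .$$
Sum these inequalities with the weights $\mu_k$. By (7), the left side becomes a non-negative combination of the $D_k$ with total weight at most 2. It is therefore at least $2D$. Since $\|g^k\|\le1$, we obtain
$$2D\le2\sum_k\mu_k+\Sigma_\perp+\bar\Sigma.\tag{10}$$
Here $\Sigma_\perp$ is the left side of Lemma 2 with $z=s_\perp$, and $\bar\Sigma$ is the same expression for the averages.

Let $d^k=-\bar g^k=\bar x^{k+1}-\bar x^k$, so that $\|d^k\|\le1$ and $\|\bar x^k\|\le K$. Then
$$-\bar\Sigma=2[d]^2+[d+\bar s,(S+S^2)d]+\frac{2\tau'}K[d+\bar s,S^2\bar x].$$
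Let $\tilde d$ and $\tilde x$ be the images of $d$ and $\bar x$ under $\frac14(2+S+S^2)$. By (8) and convexity of the square,
$$2[d]^2+[d,(S+S^2)d]\approx\tfrac12[(1+S)d]^2+\tfrac12[(1+S^2)d]^2\ge4[\tilde d]^2 .$$
Also $[\bar s,(S+S^2)d]\approx2[\bar s,\tilde d]$.

In the last term of $-\bar\Sigma$, changing each $\bar x^k$ by a bounded vector costs $O(1)$, because $\tau'\mu\le1$. Shifting both arguments also costs $O(1)$, by (8) and the bound on the variation of $\tau'\mu$. This term is thus $\frac{2\tau'}K[\tilde d+\bar s,\tilde x]+O(1)$.

Let $\xi$ be the piecewise linear path with $\xi(k/K)=\tilde x^k/K$. Its slopes are the $\tilde d^k$, and $\|x_{\rm av}-K\int\xi\|=O(1)$. The same bounds on $\mu$ allow us to replace the sums by integrals at cost $O(1)$. Hence
$$\langle\bar s,x_{\rm av}\rangle+\tfrac12\bar\Sigma\le KJ(\bar s,\xi)+O(1)\le KQ\|\bar s\|^2+O(1).$$
Together with (10), this gives, for every $q\in(0,1]$,
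$$f(x_{\rm av})\le K\big(M+Q\|\bar s\|^2\big)+\tfrac12\Sigma_\perp+O(1).\tag{11}$$

If $\bar s=0$, then $f(x_{\rm av})=D\le0$ and there is nothing to prove. Otherwise choose $q=\|\bar s\|$, so that $\|s_\perp\|^2\le1-q^2$. Lemma 2 bounds (11) by $K(c_qM+q^2Q)+O(1)=K\varphi_q(\tau')+O(1)$.

For $W^{(1)}$, we have $(1-\lambda^2S^2)x_\perp=(\lambda S^2-S)g_\perp$. The bracket of this sequence with $s_\perp$ is $O(1)$, by (8) and $(1-\lambda)\sum_k\mu_k\le2$. Lemma 2 with $z=0$ then gives $\Sigma_\perp\le O(1)$. With $q=1$, the right side of (11) is at most $K(M+Q)+O(1)=K\varphi_1(\tau')+O(1)$.

It remains to return from $\tau'=\frac{1+\lambda}2\tau$ to $\tau$. By (5),
$$K\varphi_q(\tau')\le\frac{2K}{1+\lambda}\varphi_q(\tau)\le K\varphi_q(\tau)+\frac98.\qquad∎$$

## IV. Worst-case instances

In the instances below, the agents oscillate around their average along eigenvectors with eigenvalue $-\lambda$. The oscillation keeps them on faces of their functions whose subgradients push the average uphill. For $q<1$, they also drift apart along eigenvectors with eigenvalue $+\lambda$.

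**Proposition 2.** *Let $q\in[0.3,1]$. There are instances with $x^0=x^*$ and error at least $(K-1)\varphi_q(\tau)$ in each of the following cases:*

*(a) the spectral formulation, for any $N\ge2$;*

*(b) DGD with a matrix of the spectral class, for any $N\ge4$, and with a non-negative one for $N=4$;*

*(c) DGD with $W^{(1)}$, for any $N\ge2$, provided that $q=1$.*

*Proof.* **The average trajectory.** Let $\delta=1-\lambda$, and define the Euler scheme
$$u_0=0,\qquad a_k=A(\delta u_k),\qquad u_{k+1}=u_k+a_k.$$
By (4), the map $v\mapsto v+A(\delta v)$ is non-decreasing and preserves the condition $0\le\delta v\le U_\infty$. The solution $u$ of (3) is concave, so induction gives $u_k\ge Ku(k/K)$. Consequently,
$$\frac q{K+1}\sum_{k=0}^Ku_k\ge\frac{K^2}{K+1}\varphi_q(\tau)\ge(K-1)\varphi_q(\tau).\tag{12}$$

**A Gram matrix.** Put
$$p_k=a_k+\delta u_k=u_{k+1}-\lambda u_k,\qquad z_k=a_k+q,\qquad\sigma=\sqrt{1-q^2},\qquad\kappa=\tfrac3{16}\sigma^2.$$
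By (4), $p_k$ is non-decreasing and $z_k$ is non-increasing. The equation defining $A$ gives $p_kz_k=c_q-a_k^2$. For $0\le j,l<K$, define
$$\Gamma_{jl}=p_{\min(j,l)}\,z_{\max(j,l)}-\kappa .$$
For $q\ge0.3$ we have $p_0q=q(3-q)/4\ge\kappa$. Therefore
$$0\le\Gamma_{jl}\le p_jz_l-\kappa,\quad\text{with equality on the right if }j\le l.\tag{13}$$

We claim that $\Gamma\succeq0$. Let $\zeta_k=1/z_k$ and
$$r_k=p_k/z_k=6\kappa\zeta_k^2+2q\zeta_k-1.$$
Both sequences are non-decreasing. Denote their increments by $\Delta\zeta_k$ and $\Delta r_k$, with $\Delta\zeta_0=\zeta_0$ and $\Delta r_0=r_0$.

Set $\rho_j=(\sqrt{\Delta r_0},\dots,\sqrt{\Delta r_j},0,\dots,0)\in\mathbb R^K$ and $\gamma_k=\Delta\zeta_k/\sqrt{\Delta r_k}$, with $0/0=0$. Then
$$\frac{\Gamma_{jl}}{z_jz_l}=r_{\min(j,l)}-\kappa\zeta_j\zeta_l=\rho_j^T(I-\kappa\gamma\gamma^T)\rho_l .$$
For $k\ge1$ we have $\Delta r_k\ge(12\kappa\zeta_0+2q)\Delta\zeta_k$, and $\zeta_k\le1/q$. Hence
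$$\kappa\|\gamma\|^2\le\frac\kappa{p_0z_0}+\frac{1/q-\zeta_0}{12\zeta_0}=\frac{1-q}{3-q}+\frac{3-q}{48q}<1 .$$
This proves the claim. Choose vectors $b_0,\dots,b_{K-1}$ with Gram matrix $\Gamma$.

**The functions.** Let $(e_i)$ and $(e_i')$ be two families of $N$ unit vectors, each with sum zero. Define
$$\omega_k=\frac\sigma4\sum_{j<k}\lambda^{k-1-j},\qquad v_k=\sum_{j<k}\lambda^{k-1-j}b_j,$$
and the three-block vectors
$$\begin{aligned}x_i^k&=\big(u_k,\ \omega_ke_i,\ (-1)^ke_i'\otimes v_k\big),\\ g_i^k&=\big(-a_k,\ -\tfrac\sigma4e_i,\ (-1)^ke_i'\otimes b_k\big),\\ s_i&=\big(q,\ -\sigma e_i,\ 0\big).\end{aligned}$$
We have $\|s_i\|=1$ and $\|g_i^k\|^2=c_q+\sigma^2/16-\kappa=1$. The function
$$f_i(x)=\max\big\{\langle s_i-\bar s,x\rangle,\ \langle s_i,x\rangle,\ \langle g_i^0,x\rangle,\dots,\langle g_i^{K-1},x\rangle\big\}$$
is therefore convex and 1-Lipschitz.

Averaging the first pieces gives $f\ge0=f(0)$, so $x^0=0$ is a minimizer. Averaging the second pieces shows that $f(x_{\rm av})$ is at least the left side of (12).

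Since $u_k=\sum_{j<k}\lambda^{k-1-j}p_j$, we have
$$\langle g_i^l-s_i,x_i^k\rangle=\sum_{j<k}\lambda^{k-1-j}\Big((-1)^{k+l}\Gamma_{jl}-(p_jz_l-\kappa)\Big).$$
By (13), this is non-positive, and it is zero for $l=k$. Also $\langle\bar s,x_i^k\rangle=qu_k\ge0$. Hence $g_i^k\in\partial f_i(x_i^k)$.

**The networks.** The vector $y_i^k:=x_i^{k+1}+g_i^k$ is obtained from $x_i^k$ by multiplying its three blocks by $1$, $\lambda$ and $-\lambda$. So (2) holds.

Take $e_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$. The choice $e_i'=e_i$ proves (a). If $q=1$, the second block vanishes and $y^k=W^{(1)}x^k$, which proves (c).

For $N\ge4$, take instead $e_i'=e_{2i}$. The coordinates of the two families span subspaces of $\mathbb R^N$ that are orthogonal to each other and to $\mathbf 1$. If $\Pi$ and $\Pi'$ are the projections onto them, then $W=\frac1N\mathbf 1\mathbf 1^T+\lambda\Pi-\lambda\Pi'$ generates the trajectory.

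For $N=4$, we may also let $(e_i,e_i')$ run through $\{\pm1\}^2$ and set
$$w_{ij}=\tfrac14(1+\lambda e_ie_j)(1-\lambda e_i'e_j').\tag{14}$$
This matrix is non-negative, has eigenvalues $1,\lambda,-\lambda,-\lambda^2$, and generates the trajectory. This proves (b). ∎

## V. DGD with a small spectral gap: proof of Theorem 1 and consequences

In normalized units, $f(x^0)-f(x^*)\le R$, and $\varphi_q\le\frac14$ by (5). Propositions 1 and 2 therefore show that $E(W^{(1)})$ has profile $\varphi_1$. They also give the upper estimates in Theorem 1(ii), and the lower estimates with any $\varphi_q$, $q\ge0.3$. The next three paragraphs complete the proof.

*Tightness of the spectral formulation.* The function $Y=qu_q/c_q$ solves
$$\frac{c_q}{q^2}\big(2\dot Y^2+\tau Y\dot Y\big)+\dot Y+\tau Y=1 .$$
The coefficient $c_q/q^2$ decreases with $q$, so at a given $Y$ the slope $\dot Y$ increases with $q$. By comparison of solutions, $\varphi_q/c_q$ is non-decreasing in $q$. It follows that
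$$0.99\,\varphi_q\le\varphi_{0.3}\quad(q\le0.3),\qquad\varphi_*\le\tfrac98\varphi_1 .$$
By (5), $\varphi_*/\varphi_1\to9/8$ as $\tau\to\infty$.

Now let $\tau\le300$ and $q=0.3$. We show that $Q\ge M/8$. By Lemma 1(iv), the maximum defining $\varphi_*$ is then attained in $[0.3,1]$.

The function $\psi=a(2a+U)=c_q-q(a+U)$ is non-increasing in $\tau t$, by (4). Lemma 1(i) and Chebyshev's integral inequality give
$$q^2Q=\int\mu\psi\ge0.55\int\pi_1\int\psi\ge0.55\,M\int\psi .$$
The last integral is smallest at $\tau=300$, where it is at least $\int aU=U(1)^2/600$.

Here $U_\infty=3.7125$ and $2a+q+U\le5.4$, so $a\ge(U_\infty-U)/18$. This gives $U(1)\ge U_\infty(1-e^{-300/18})>3.7$. Since $0.55\cdot3.7^2/600>0.0125>q^2/8$, Theorem 1(ii) follows.

*Worst communication matrix.* Take $q=1$ and $\tau>0$, and write $\eta=e^{-\tau t/2}$ and $\varepsilon=e^{-\tau/2}$. Then $a=\eta/2$, $2a+U=1$ and $\mu=\frac{2(\eta-\varepsilon)}{\tau\eta(2+\eta)}$. Hence
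$$Q-\frac M8=\frac1{2\tau^2}\int_\varepsilon^1\frac{(\eta-\varepsilon)(4\eta-1)}{\eta^2(2+\eta)}\,d\eta=\frac{T(\varepsilon)}{8\tau^2}.$$
We have $T(1)=T'(1)=0$, $T(0^+)=-\infty$ and
$$T''(\varepsilon)=\frac{4(4\varepsilon-1)}{\varepsilon^2(2+\varepsilon)}.$$
So $T$ is positive on $[\frac14,1)$ and concave on $(0,\frac14]$. It thus has exactly one zero in $(0,1)$, and it changes sign there. Its values for $\tau=8.69$ and $\tau=8.70$ are about $0.005$ and $-0.002$.

If $0<\tau\le\tau_c$, Lemma 1(iv) gives $\varphi_{q'}\le\varphi_1$ for all $q'$. For $\tau=0$, this follows from (5).

If $\tau>\tau_c$, then $Q-M/8<0$ at $q=1$, and by continuity also at some $q\in[0.3,1)$. Lemma 1(iv) for this $q$, with $q'=1$, gives $\varphi_1<\varphi_q$. This proves Theorem 1(iii).

*The case of two agents.* For $N=2$, the matrix acts on centered parts as a scalar $\theta\in[-\lambda,\lambda]$. Let $\tau_\theta=K(1-|\theta|)\ge\tau$. Since $\varphi_1$ is decreasing, it suffices to show that $f(x_{\rm av})\le K\varphi_1(\tau_\theta)+O(1)$.

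Proposition 1, applied with $|\theta|$ in place of $\lambda$, gives this bound if $\theta\le0$ or $\tau_\theta\le\tau_c$. In the remaining case, run one more step of DGD. Convexity gives
$$f(x_{\rm av})\le\frac1{K+1}\sum_{k=0}^K\Big(\langle\bar g^k,\bar x^k\rangle+\langle g_\perp^k,x_\perp^k\rangle+\|x_\perp^k\|\Big).$$
Expanding $\|\bar x^{k+1}\|^2$ and $\|x_\perp^{k+1}\|^2$ and summing over $k$ yields
$$\sum_k\langle\bar g^k,\bar x^k\rangle\le\frac{K+1}2,\qquad\theta\sum_k\langle g_\perp^k,x_\perp^k\rangle\le\frac12\sum_k\big(1-(1-\theta^2)\|x_\perp^k\|^2\big).$$
Also $(1-\theta)\|x_\perp^k\|\le1$. Hence
$$f(x_{\rm av})\le2+\max_r\Big(r-\frac{1-\theta}2r^2\Big)=2+\frac K{2\tau_\theta}\le2+K\varphi_1(\tau_\theta),$$
where the last step uses $\tau_\theta\varphi_1(\tau_\theta)\ge1-2/\tau_\theta>\frac12$. Thus $E_2$ has profile $\varphi_1$, and Theorem 1 is proved. ∎

*Evolution with $K$.* Take $R=B=1$ and $\alpha=h/\sqrt K$, as in [1]. Fix $\tau\ge0$, and let $K\to\infty$ with $\lambda=1-\tau/K$. Theorem 1 gives
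$$\frac{E(W^{(1)})}{\sqrt K}\to h\varphi_1(\tau),\qquad\frac{E_N^{\rm sp}}{\sqrt K}\to h\varphi_*(\tau)\quad\text{(the latter for }\tau\le300).$$
At $\lambda=1$, the linear growth of $\sqrt K\,E_N^{\rm sp}$ observed in [1] therefore has asymptotic slope $h/4$.

For every fixed $\tau>\tau_c$ and all large $K$, the matrix (14) is worse than $W^{(1)}$ by a factor bounded away from 1. It is also worse than every two-agent network in the class. The independence of $N$ seen for the relaxation thus fails for the true worst case.

*Comparison with the numerical values.* For $K=10$, $\lambda=0.92$ and $h=1$, our leading term is about $0.69$. The paper [1] reports a spectral bound of $0.85$, against $8.3$ for the classical guarantee.

For $K\le20$, every $\lambda\ge0.57$ gives $\tau<\tau_c$. This is consistent with the recovery of $W^{(1)}$ in those experiments. Because of its remainder, Theorem 1 does not prove the exact equality observed there.

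## VI. Conclusion

Up to an additive $O(RB+\alpha B^2)$, the spectral bound of [1] cannot be improved for any $N\ge2$ when $K(1-\lambda)\le\tau_c$. For $N\ge4$, the same is true up to $K(1-\lambda)=300$, and beyond that the leading term can be lowered by at most 1%. For two agents, the bound can be lowered exactly to the profile $\varphi_1$, which is a strict gain precisely above $\tau_c$.

Three questions are left open: the exact profile for $\tau>300$, the true worst case for three agents above the threshold, and the sharp dependence on $R$ when $RB$ is comparable to the leading term.
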